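\documentclass[11pt]{article}
\usepackage[a4paper,top=28mm,bottom=28mm,inner=30mm,outer=30mm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\F_q}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\srk}{\operatorname{srk}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\spac}{\Mat(\bfn,\bfm,\Fq)}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\li}{\rightsquigarrow}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
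\newtheorem{example}[theorem]{Example}
\newtheorem{notation}{Notation}

\title{The Eigenvalue Bound Is Asymptotically Exact\\ for Long Single-Error-Correcting\\ Sum-Rank-Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine asymptotically the largest cardinality of a long sum-rank-metric code of minimum distance three. Let $V$ be a product of matrix spaces over $\Fq$, of possibly different shapes, each with at most $m$ rows and columns. Let $\delta$ be the number of elements of $V$ of sum-rank one. We prove that if $\delta\ge q^{24m}$, then the largest code of minimum distance at least three has $(1-o(1))|V|/\delta$ codewords as $\delta\to\infty$, uniformly in the field and in the shapes. In this range the Ratio-Type eigenvalue bound is therefore asymptotically exact. The statement becomes false if $24$ is replaced by a number smaller than $2$. Our codes are nonlinear in general, and for each fixed field and block shape there are infinitely many lengths at which they are larger than all linear codes by a factor $q-o(1)$. For the Hamming metric, the result makes the packing theorem of Kabatyanskii and Panchenko uniform in the field size and sharpens its error term.
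\end{abstract}

\bigskip

\section{Introduction}

The \textit{sum-rank distance} between two tuples of matrices over $\Fq$ is obtained by adding the ranks of their blockwise differences. It is the natural error measure in multi-shot network coding, and it contains the Hamming and the rank distance as special cases; see~\cite{BGR,MP18}. The basic extremal problem is to find the largest size $A_q(\bfn,\bfm,d)$ of a code with minimum distance at least $d$, where $\bfn$ and $\bfm$ list the numbers of rows and columns of the blocks. For at most $q-1$ blocks of equal width, linearized Reed--Solomon codes solve it~\cite{MP18}. Much less is known when there are many blocks.

Abiad, Khramova, and Ravagnani~\cite{AKR} approached the problem through the spectrum of the sum-rank-metric graph. Their \textit{Ratio-Type} bound holds for all block shapes, does not assume linearity, and is explicit for $d=3$ and $d=4$. Linear and semidefinite programming bounds followed in~\cite{AGKP,AKPZ}. These works lead to the question of how far the eigenvalue bound is from the truth. In particular, one would like to know whether nonlinear codes fill the gap between the bound and the largest power of $q$ below it. It is also pointed out in~\cite{AKR} that the metric appears to behave like the rank metric for few blocks and like the Hamming metric for small blocks, and that a precise version of this principle is missing.

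In this paper we address these questions for codes that correct one error. Let $V$ be the ambient space, let $m$ be the largest width of a block, and let $\delta$ be the degree of the sum-rank-metric graph. Our main result, Theorem~\ref{thm:main}, implies that
\begin{equation}\label{eq:intro}
A_q(\bfn,\bfm,3)=(1-o(1))\,\frac{|V|}{\delta}
\qquad\text{if $\delta\ge q^{24m}$ and $\delta\to\infty$.}
\end{equation}
The error term is bounded by a function of $\delta$ alone. The field and the blocks may therefore grow with the length, and the shapes may be mixed in any proportion. No divisibility condition is imposed. We prove the stronger fact that $V$ can be partitioned into at most $(1+o(1))\delta$ single-error-correcting codes. It follows that, in this range, no upper bound can improve on the eigenvalue bound by more than a factor $1+o(1)$. A hypothesis of the form $\delta\ge q^{cm}$ cannot be avoided, since~\eqref{eq:intro} fails for every $c<2$.

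For the Hamming metric over a fixed field, \eqref{eq:intro} is a theorem of Kabatyanskii and Panchenko~\cite{KP}, which is the closest earlier work. We follow their plan: groups of coordinates are compressed into symbols from a large alphabet, and this alphabet is then enlarged slightly so that its characteristic changes. Both steps need a new ingredient here. To compress blocks of arbitrary shape with almost no loss, we cut the rows and the columns of a linearized Reed--Solomon code along partial spreads. To reach every length, we use several characteristics at once and combine them by the Chinese remainder theorem. This second ingredient gives the uniformity in $q$ and $m$. For fixed $q$ and $m$ and for $t$ blocks, it also gives the relative error $\exp(-\frac15(\log t)^{1/3})$, whereas the error in~\cite{KP} has order $\log\log t/\log t$. To our knowledge, both features are new already for the Hamming metric.

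We also show that linear codes do not suffice for~\eqref{eq:intro}. Finally, for a fixed field and equal blocks with a fixed number of rows, we determine $A_q(\bfn,\bfm,3)$ up to a constant factor for all widths and lengths. This places the transition between the two behaviors mentioned above at $\delta\approx q^{2m}$. Apart from one binary family with $d=4$, we obtain no results for larger minimum distances.

\paragraph{Outline.}
Section~\ref{sec:2} fixes the notation and recalls the known results. In Section~\ref{sec:3} we map the sum-rank-metric graph to a Hamming graph of almost the same degree. The main theorem is proved in Section~\ref{sec:4} and compared with the upper bounds in Section~\ref{sec:5}. Section~\ref{sec:6} is devoted to linear codes.

\section{Sum-Rank-Metric Codes}\label{sec:2}

In what follows $q$ is a prime power, and $\bfn=(n_1,\dots,n_t)$ and $\bfm=(m_1,\dots,m_t)$ are tuples of positive integers with $n_i\le m_i$ and $m_1\ge\dots\ge m_t$. We put $m=m_1$. Logarithms without a base are natural.

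\begin{definition}
Let $V=\spac=\bigoplus_{i=1}^t\Fq^{n_i\times m_i}$. The summands are the \textbf{blocks} of $V$, and the $i$-th block has \textbf{shape} $n_i\times m_i$. The \textbf{sum-rank} of $X\in V$ is $\srk(X)=\sum_i\rk(X_i)$, and the distance of $X$ and $Y$ is $\srk(X-Y)$. A \textbf{code} is a non-empty subset of $V$. It is \textbf{linear} if it is an $\Fq$-subspace, and \textbf{single-error-correcting} if any two of its elements have distance at least $3$.
\end{definition}

The \textbf{sum-rank-metric graph} $\Gamma$ has vertex set $V$, with an edge between any two vertices at distance one. Its geodesic distance is the sum-rank distance. It is the Cartesian product of the graphs of the individual blocks, and it is regular of degree
\[
\delta=\sum_{i=1}^t\frac{(q^{n_i}-1)(q^{m_i}-1)}{q-1};
\]
see~\cite{AKR}. Note that $\delta\ge t$.

\begin{notation}
We write $A_q(\bfn,\bfm,d)$ for the largest size of a code whose distinct elements have distance at least $d$, and $B_q(\bfn,\bfm,d)$ for the largest size of a linear code with this property. The Cartesian product of graphs is denoted by $\times$. The complete graph on $N$ vertices is $K_N$, and the \textbf{Hamming graph} $H(g,P)$ is the product of $g$ copies of $K_P$.
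\end{notation}

\subsection{Overview of Known Bounds and Constructions}

The number $A_q(\bfn,\bfm,3)$ is the $2$-independence number of $\Gamma$. The following estimate for it is the case $k=2$ of a result of Abiad, Coutinho, and Fiol.

\begin{theorem}[Ratio-Type bound; see~\cite{ACF,AKR}]\label{thm:rt}
Let $A$ be the adjacency matrix of $\Gamma$, with eigenvalues $\delta=\lambda_1\ge\dots\ge\lambda_{|V|}$. For a real polynomial $\pi$ of degree at most two, let $W(\pi)$ be the largest diagonal entry of $\pi(A)$ and let $\lambda(\pi)=\min_{i\ge2}\pi(\lambda_i)$. If $\pi(\delta)>\lambda(\pi)$, then
\[
A_q(\bfn,\bfm,3)\le |V|\,\frac{W(\pi)-\lambda(\pi)}{\pi(\delta)-\lambda(\pi)}.
\]
\end{theorem}

We denote by $\RT$ the infimum of the right-hand side over all admissible $\pi$. It never exceeds the Sphere-Packing bound.

\begin{lemma}\label{lem:upper}
We have $A_q(\bfn,\bfm,3)\le\RT\le |V|/(\delta+1)$.
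\end{lemma}

\begin{proof}
Take $\pi(x)=(x+1)^2$. Then $W(\pi)=\delta+1$, and $0\le\lambda(\pi)<(\delta+1)^2$ because $\Gamma$ is connected. On this interval the quotient in Theorem~\ref{thm:rt} is a decreasing function of $\lambda(\pi)$, so it is at most $1/(\delta+1)$.
\end{proof}

Suppose that all blocks have shape $n\times m$ and that $nt\ge2$. Deleting two rows is injective on a single-error-correcting code. This gives the Singleton bound~\cite{BGR}
\begin{equation}\label{eq:singleton}
A_q(\bfn,\bfm,3)\le |V|/q^{2m}.
\end{equation}

We now turn to constructions with $d=3$. Equality holds in~\eqref{eq:singleton} for $t\le q-1$ by~\cite{MP18}, and for some larger values of $t$ when $n<m$ by~\cite{MP22}. Perfect codes whose blocks are vectors are obtained in~\cite{MP20}. For blocks of shape $2\times m$ and lengths $t=(q^{mu}-1)/(q^m-1)$, Liu et al.~\cite[Theorem~5]{LCJ} construct quasi-perfect codes of size $|V|/q^{m(u+1)}$. As $u$ grows, these reach the fraction $(q+1)/q^m$ of the Sphere-Packing bound. In the Hamming metric, the following result covers all large lengths.

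\begin{theorem}[see~\cite{KP}]\label{thm:kp}
Fix $q$ and let $\bfn=\bfm=(1,\dots,1)$. Then $A_q(\bfn,\bfm,3)=(1-o(1))|V|/\delta$ as $t\to\infty$.
\end{theorem}

\"Osterg{\aa}rd~\cite{Ost} proved the corresponding statement for partitions of the binary cube into codes. Our proofs do not use either result. They do use two facts about primes, valid for all sufficiently large real $x$. By the prime number theorem, the interval $(x/2,x]$ contains at least $x/(3\log x)$ primes. By a theorem of Ingham~\cite{Ing}, the interval $[x,x+x^{2/3}]$ contains a prime.

\section{Maps on the Sum-Rank-Metric Graph}\label{sec:3}

Our codes are the fibers of a composition of maps between graphs. The following standard notion describes what each of these maps has to preserve.

\begin{definition}
A map $f$ from the vertices of a graph $G$ to the vertices of a graph $H$ is \textbf{locally injective} if, for every vertex $v$, it sends the neighbors of $v$ injectively to neighbors of $f(v)$. We write $G\li H$ if such a map exists.
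\end{definition}

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item If $G\li H$ and $H\li H'$, then $G\li H'$.
\item If $G_1\li H_1$ and $G_2\li H_2$, then $G_1\times G_2\li H_1\times H_2$.
\item If $G$ is isomorphic to a subgraph of $H$, then $G\li H$.
\item The fibers of a locally injective map $\Gamma\to K_N$ partition $V$ into at most $N$ single-error-correcting codes. In particular, $A_q(\bfn,\bfm,3)\ge|V|/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 3 are clear. For part 2, apply the two maps componentwise. A step in one factor changes the image in that factor only, so different steps have different images. For part 4, two vertices at distance one have adjacent images, and two vertices at distance two are different neighbors of a common vertex. In both cases the images differ.
\end{proof}

If $\Gamma\li K_N$, then $N\ge\delta+1$. Our task is to keep $N$ close to this value. The first step uses partial spreads. A \textbf{partial $k$-spread} of a vector space is a family of $k$-dimensional subspaces, any two of which meet only in $0$. We recall the classical construction (see~\cite{Beu}) in the form we need.

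\begin{lemma}\label{lem:spread}
If $1\le k\le M/2$, then $\Fq^M$ has a partial $k$-spread that covers at least $q^M-q^{2M/3}$ nonzero vectors.
\end{lemma}

\begin{proof}
A space of dimension $s\ge2k$ can be written as $U\times E$, where $E=\F_{q^{s-k}}$ and $U$ is a $k$-dimensional subspace of $E$. The subspaces $\{(u,cu):u\in U\}$, for $c\in E$, form a partial spread. The nonzero vectors they cover are exactly those outside $\{0\}\times E$. Start with $s=M$ and repeat the construction inside $\{0\}\times E$ for as long as possible. What remains uncovered is a subspace of dimension $k+\rho$, where $\rho=M\bmod k$. Since $\rho<k$ and $M\ge2k+\rho$, we have $3(k+\rho)\le 2(2k+\rho)\le2M$.
\end{proof}

The two sums in the next proposition are the parity checks of a linearized Reed--Solomon code~\cite{MP18}. Cutting its blocks along a spread on one side is an idea from~\cite{MP22}. We cut on both sides, and allow the spreads to be partial.

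\begin{proposition}\label{prop:compress}
Let $\mU$ be a partial $k$-spread and $\mW$ a partial $\ell$-spread of the $\Fq$-space $F=\F_{q^M}$. The sum-rank-metric graph with $(q-1)|\mU||\mW|$ blocks of shape $k\times\ell$ has an $\Fq$-linear locally injective map to the complete graph on $F^2$.
\end{proposition}

\begin{proof}
The $(q-1)$-th powers form a subgroup of index $q-1$ in $F^*$. Let $R$ be a set of coset representatives. Index the blocks by the triples $(\gamma,U,W)\in R\times\mU\times\mW$, and identify the block $(\gamma,U,W)$ with $U\otimes_{\Fq}W$. Its matrices of rank one are the tensors $u\otimes w$ with $u,w\ne0$. On this block define a linear map by
\[
u\otimes w\longmapsto(uw,\ \gamma u^qw).
\]
It is well defined because the right-hand side is $\Fq$-bilinear. Let $\Phi$ be the sum of these maps over all blocks. By linearity, it suffices to show that the elements of sum-rank one have nonzero and distinct images under $\Phi$.

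The images are nonzero since $uw\ne0$. Suppose that $u\otimes w$ in the block $(\gamma,U,W)$ and $u'\otimes w'$ in the block $(\gamma',U',W')$ have the same image. Dividing the second coordinate by the first gives $\gamma u^{q-1}=\gamma'(u')^{q-1}$. Hence $\gamma=\gamma'$ and $u'=\lambda u$ for some $\lambda\in\Fq^*$. From $uw=u'w'$ we get $w'=\lambda^{-1}w$. Thus $U\cap U'$ and $W\cap W'$ are nonzero, so $U=U'$ and $W=W'$. Finally, $u'\otimes w'=u\otimes w$.
\end{proof}

It follows that every sum-rank-metric graph maps to a Hamming graph over a larger alphabet, with control on the degree.

\begin{corollary}\label{cor:hamming}
Let $M\ge2m$ be an integer and let $P=q^{2M}$. There are an integer $g\le t$ and an $\Fq$-linear locally injective map $\Gamma\to H(g,P)$ such that
\[
\delta\le gP\le\delta\,(1-P^{-1/6})^{-2}+m^2P.
\]
\end{corollary}

\begin{proof}
For each shape $k\times\ell$ that occurs, take partial spreads $\mU$ and $\mW$ as in Lemma~\ref{lem:spread}. Divide the blocks of this shape into full groups of $(q-1)|\mU||\mW|$ blocks and at most one smaller non-empty group. Let $g$ be the total number of groups. By Proposition~\ref{prop:compress}, restricted to a subspace if the group is not full, each group has a linear locally injective map to $K_P$. The product of these maps sends $\Gamma$ to $H(g,P)$.

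Each group contributes less than $P$ to the degree, so $\delta\le gP$. A full group contributes exactly
\[
|\mU|(q^k-1)\cdot|\mW|(q^\ell-1)\ge(q^M-q^{2M/3})^2=P(1-P^{-1/6})^2.
\]
This bounds the number of full groups. There are at most $m^2$ shapes, and hence at most $m^2$ other groups.
\end{proof}

\section{New Lower Bounds for Sum-Rank-Metric Codes}\label{sec:4}

It remains to map $H(g,P)$ to a complete graph with about $gP$ vertices. A linear map would force the number of vertices to be a power of $q$. However, $H(g,P)$ depends only on the size of its alphabet, so we may embed that alphabet in a vector space of another characteristic, as in~\cite{KP}. The next lemma allows the length to be close to a \textit{fractional} power of $P$.

\begin{lemma}\label{lem:switch}
Let $p$ be a prime power and let $1\le a\le b$ be integers with $P\le p^a$. Then $H(p^b,P)\li K_{p^{a+b}}$. If the alphabet is an $a$-dimensional $\F_p$-space, the map can be chosen $\F_p$-linear.
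\end{lemma}

\begin{proof}
Index the coordinates by $E=\F_{p^b}$, and embed the alphabet in an $a$-dimensional $\F_p$-subspace $U$ of $E$. Consider the map
\[
(x_c)_{c\in E}\longmapsto\Big(\sum_c x_c,\ \sum_c c\,x_c\Big)\in U\times E.
\]
Changing the coordinate $c$ by $z\ne0$ changes the image by $(z,cz)$. This pair is nonzero and determines both $z$ and $c$. The map is linear whenever the embedding is.
\end{proof}

Maps obtained in different characteristics can be multiplied. The following is a version for partitions of Mollard's product construction of perfect codes~\cite{Mol}.

\begin{lemma}\label{lem:product}
Let $P$ be a prime power. If $H(g_1,P)\li K_{N_1}$ and $H(g_2,P)\li K_{N_2}$, then $H((P-1)g_1g_2,P)\li K_{N_1N_2}$.
\end{lemma}

\begin{proof}
Let $f_1,f_2$ be the given maps, with the alphabet identified with $\F_P$. Index the coordinates of a word $x$ by the triples $(i,j,\lambda)$ with $1\le i\le g_1$, $1\le j\le g_2$, and $\lambda\in\F_P^*$. Define $u\in\F_P^{g_1}$ and $v\in\F_P^{g_2}$ by
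\[
u_i=\sum_{j,\lambda}x_{i,j,\lambda},\qquad v_j=\sum_{i,\lambda}\lambda\,x_{i,j,\lambda},
\]
and send $x$ to $(f_1(u),f_2(v))$. Changing the coordinate $(i,j,\lambda)$ by $z\ne0$ replaces $u$ and $v$ with their neighbors $u+ze_i$ and $v+\lambda ze_j$, where $e_i,e_j$ are unit vectors. So the image changes. For fixed $x$, the new value of $f_1$ determines $(i,z)$ and the new value of $f_2$ determines $(j,\lambda z)$. Hence different neighbors of $x$ have different images.
\end{proof}

The exponents that we can reach in this way are sums of fractions. When the denominators are pairwise coprime, these sums are very densely spaced.

\begin{proposition}\label{prop:crt}
Let $P$ be a prime power and let $\eta,Z>0$. Let $a_1,\dots,a_J\le Z$ be pairwise coprime positive integers with product $D$. Suppose that there are primes $p_j$ with
\[
P^{1/a_j}\le p_j\le e^{\eta}P^{1/a_j}\qquad(1\le j\le J).
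\]
Then for every integer $g\ge P^{3J-1}$ there is an $N$ such that $H(g,P)\li K_N$ and
\[
\log\frac{N}{gP}\le\frac{\log P}{D}+\frac{J}{P-1}+\eta Z\,(\log_Pg+J+1).
\]
\end{proposition}

\begin{proof}
Let $\sigma$ be the least integer multiple of $1/D$ such that $(P-1)^{J-1}P^\sigma\ge g$. The assumption on $g$ gives $\sigma\ge2J$. Minimality gives
\begin{equation}\label{eq:sigma}
\sigma\log P<\log g-(J-1)\log(P-1)+\frac{\log P}{D},
\end{equation}
and in particular $\sigma\le\log_Pg+1$.

We claim that $\sigma=\sum_jb_j/a_j$ for some integers $b_j\ge a_j$. As $D/a_j$ is invertible modulo $a_j$, we can choose $b_j\in[a_j,2a_j)$ with $b_jD/a_j\equiv\sigma D\pmod{a_j}$. By the Chinese remainder theorem, $\sum_jb_jD/a_j\equiv\sigma D\pmod D$. So $\sigma-\sum_jb_j/a_j$ is an integer, and it is positive because the sum is less than $2J$. Adding $a_1$ times this integer to $b_1$ proves the claim.

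Lemma~\ref{lem:switch} maps $H(p_j^{b_j},P)$ to the complete graph on $p_j^{a_j+b_j}$ vertices, for each $j$. After $J-1$ applications of Lemma~\ref{lem:product} we obtain $H(g',P)\li K_N$, where
\[
g'=(P-1)^{J-1}\prod_jp_j^{b_j},\qquad N=\prod_jp_j^{a_j+b_j}.
\]
We have $g'\ge(P-1)^{J-1}P^\sigma\ge g$, so $H(g,P)\li K_N$ by Lemma~\ref{lem:basic}. Moreover,
\[
\log N\le\sum_j(a_j+b_j)\Big(\frac{\log P}{a_j}+\eta\Big)\le(J+\sigma)\log P+\eta Z(J+\sigma).
\]
Now apply~\eqref{eq:sigma} and the inequality $\log\frac{P}{P-1}\le\frac1{P-1}$.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta_0$ with the following property. Suppose that $\delta\ge\max\{\delta_0,q^{24m}\}$, and put
\[
L=\log\delta,\qquad J=\floor{\min\Big\{\frac{L}{12m\log q},\ \frac{L^{1/3}}{\log L}\Big\}}.
\]
Then $J\ge2$, and $\spac$ can be partitioned into at most $(1+3L^{-J/4})\,\delta$ single-error-correcting codes.
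\end{theorem}

\begin{proof}
Throughout the proof we assume that $L$ exceeds a suitable absolute constant. The inequality $J\ge2$ then follows from $L\ge24m\log q$. Let $\varepsilon=L^{-J/4}$, so that $\varepsilon\le L^{-1/2}$.

\smallskip
\textit{Step 1: the Hamming graph.} Put
\[
M=\floor{\frac{L}{6J\log q}},\qquad P=q^{2M},\qquad h=\log P.
\]
The definition of $J$ gives $M\ge2m$. Since $\floor{x}\ge2x/3$ for $x\ge2$, we have
\begin{equation}\label{eq:h}
\frac{2L}{9J}\le h\le\frac{L}{3J}.
\end{equation}
Corollary~\ref{cor:hamming} provides $g\le t\le\delta$ with $\Gamma\li H(g,P)$. By~\eqref{eq:h}, $gP\ge\delta\ge P^{3J}$, so $g\ge P^{3J-1}$.

\smallskip
\textit{Step 2: the primes.} Let $Z=h/(3J\log L)$. By~\eqref{eq:h} and $J\le L^{1/3}/\log L$,
\begin{equation}\label{eq:Z}
L\ge Z\ge\frac{2L}{27J^2\log L}\ge\frac{2}{27}L^{1/3}\log L.
\end{equation}
The interval $(Z/2,Z]$ thus contains at least $Z/(3\log L)\ge\frac2{81}L^{1/3}\ge J$ primes. Choose $J$ of them, say $a_1,\dots,a_J$, and let $D$ be their product. Each of the numbers $x_j=P^{1/a_j}$ is at least $e^{h/Z}=L^{3J}$. By Ingham's theorem, there is a prime $p_j$ with
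\[
x_j\le p_j\le x_j(1+x_j^{-1/3})\le x_j(1+L^{-J}).
\]
Proposition~\ref{prop:crt} therefore applies with $\eta=L^{-J}$. Together with Step 1, it gives $\Gamma\li K_N$, where
\begin{equation}\label{eq:four}
\log\frac N\delta\le\log\frac{gP}{\delta}+\frac{J}{P-1}+\frac hD+L^{-J}Z\Big(\frac Lh+J+1\Big).
\end{equation}

\smallskip
\textit{Step 3: the error terms.} Since $Z\ge2$, we have $P=L^{3JZ}\ge L^{6J}$. Hence $P^{-1/6}\le L^{-J}$ and $J/(P-1)\le L^{-J}$. From $m^2\le P$ and $\delta\ge P^6$ we also get $m^2P/\delta\le L^{-J}$. By Corollary~\ref{cor:hamming}, the first two terms on the right of~\eqref{eq:four} add up to at most $5L^{-J}$.

The third term is at most $L(Z/2)^{-J}$. If $2\le J<12$, then~\eqref{eq:Z} gives $Z/2\ge L^{3/4}$, and the term is at most $L^{1-3J/4}\le\varepsilon$. If $J\ge12$, then~\eqref{eq:Z} gives $Z/2\ge L^{1/3}$, and the term is at most $L^{1-J/3}\le\varepsilon$.

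For the last term, note that $ZL/h=L/(3J\log L)\le L/2$ and $Z(J+1)\le h\le L/2$. So this term is at most $L^{1-J}\le\varepsilon$.

Altogether $\log(N/\delta)\le2\varepsilon+5L^{-J}\le\frac52\varepsilon$. As $\varepsilon$ is small, $N\le(1+3\varepsilon)\delta$. The theorem follows from Lemma~\ref{lem:basic}.
\end{proof}

The constant $\delta_0$ produced by this proof is very large, and we have not tried to optimize it or the exponent $24$.

\section{Explicit Asymptotics and Comparisons}\label{sec:5}

We now compare Theorem~\ref{thm:main} with the upper bounds. The first consequence is that the eigenvalue bound has the correct leading term.

\begin{corollary}\label{cor:main}
If $\delta\ge\max\{\delta_0,q^{24m}\}$, then
\[
\Big(1-\frac{3}{\sqrt{\log\delta}}\Big)\frac{|V|}{\delta}\ \le\ A_q(\bfn,\bfm,3)\ \le\ \RT\ \le\ \frac{|V|}{\delta+1}.
\]
If $q$ and $m$ are fixed and $t$ is large enough in terms of $q$ and $m$, then, whatever the shapes of the blocks,
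\[
A_q(\bfn,\bfm,3)\ge\Big(1-\exp\big(-\tfrac15(\log t)^{1/3}\big)\Big)\frac{|V|}{\delta}.
\]
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main}, the inequality $J\ge2$, and Lemma~\ref{lem:upper}. In the second, $J=\lfloor L^{1/3}/\log L\rfloor$ for large $t$. Therefore
\[
3L^{-J/4}\le3L^{1/4}\exp(-L^{1/3}/4)\le\exp(-L^{1/3}/5),
\]
and $L\ge\log t$.
\end{proof}

For $\bfn=\bfm=(1,\dots,1)$, the first statement shows that the conclusion of Theorem~\ref{thm:kp} holds uniformly over all fields with $q^{24}\le t$.

\begin{remark}
The exponent $24$ cannot be replaced by a number $c<2$. It suffices to consider $1<c<2$. Take $t=\ceil{q^{cm}/(q^m-1)}$ blocks of shape $1\times m$ and let $q^m\to\infty$. Then $\delta\ge q^{cm}$ and $\delta=o(q^{2m})$, so~\eqref{eq:singleton} gives $A_q(\bfn,\bfm,3)=o(|V|/\delta)$. We do not know whether every exponent $c>2$ is admissible.
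\end{remark}

For $d=4$ we can settle one family exactly to first order. It includes the binary spaces with $\bfn=\bfm=(2,1,\dots,1)$, which appear repeatedly in the tables of~\cite{AKR}.

\begin{corollary}\label{cor:four}
Let $q=2$. Suppose that $V$ consists of a fixed non-empty list of blocks, of largest width $m$, followed by $s$ blocks of shape $1\times1$. Then, as $s\to\infty$,
\[
A_2(\bfn,\bfm,4)=(1-o(1))\,\frac{|V|}{2^m s}.
\]
\end{corollary}

\begin{proof}
Deleting a row of the first block turns a code of distance at least $4$ into a single-error-correcting code of the same size. The new space has $|V|/2^m$ elements and degree at least $s$, so Lemma~\ref{lem:upper} gives the upper bound.

For the lower bound, write the elements of $V$ as $(X,y)$ with $X$ in the product $V_0$ of the fixed blocks and $y\in\F_2^s$. The graph $K_{|V_0|}\times H(s,2)$ is a sum-rank-metric graph whose first block has shape $1\times\dim V_0$. By Theorem~\ref{thm:main}, it has a locally injective map $f$ to $K_N$ with $N=(1+o(1))s$. Identify each fixed block with $U\otimes W$ for suitable subspaces $U,W$ of $\F_{2^m}$, and let $\psi:V_0\to\F_{2^m}$ be the linear map given on every block by $u\otimes w\mapsto uw$. Consider
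\[
(X,y)\longmapsto\Big(f(X,y),\ \psi(X)+\sum_jy_j\Big).
\]
Suppose that two distinct words at distance at most $3$ have the same image. Since $f$ agrees on them, they have distance at least $3$ in $K_{|V_0|}\times H(s,2)$. So either they differ in exactly three entries of $y$ and nowhere else, or they differ in exactly two entries of $y$ and by an element of sum-rank one in $V_0$. In both cases the second component changes, a contradiction. The largest fiber has at least $|V|/(2^mN)$ elements.
\end{proof}

\begin{remark}
For equal blocks of a fixed shape and $d\in\{4,5\}$, one may regard each block as a single symbol and apply the recent Hamming-metric codes of Yekhanin~\cite{Yek}. This shows that the Sphere-Packing bound is tight up to a factor $t^{o(1)}$. It does not determine the leading term, and our method does not do so in general either.
\end{remark}

\section{Applications to Linear Codes}\label{sec:6}

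In this last section we keep the characteristic fixed, so that all maps are linear. This determines the optimal linear redundancy of long codes, unless $\delta$ lies just below a power of $q$.

\begin{theorem}\label{thm:linear}
There is an absolute constant $\delta_1$ such that the following holds. If $\delta\ge\max\{\delta_1,q^{8m}\}$ and $B_q(\bfn,\bfm,3)=|V|/q^r$, then
\[
\ceil{\log_q(\delta+1)}\le r\le\ceil{\log_q\big(\delta+3\delta^{17/18}\big)}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:upper}. Let $r'$ be the claimed upper bound, and put $M=\floor{\frac14\log_q\delta}\ge2m$ and $P=q^{2M}$. Then $\delta^{1/3}\le P\le\delta^{1/2}$ and $m\le\log_2\delta$. For large $\delta$, Corollary~\ref{cor:hamming} gives a linear locally injective map $\Gamma\to H(g,P)$ with
\[
gP\le\delta(1-\delta^{-1/18})^{-2}+(\log_2\delta)^2\delta^{1/2}\le\delta+3\delta^{17/18}\le q^{r'}.
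\]
Let $b=r'-2M$. Then $g\le q^b$, and $b\ge2M$ because $q^{r'}\ge\delta\ge P^2$. Pad with zeros and apply Lemma~\ref{lem:switch} with $p=q$ and $a=2M$. The result is a linear locally injective map from $\Gamma$ to the complete graph on $\Fq^{r'}$. Its kernel is a single-error-correcting code of codimension at most $r'$.
\end{proof}

Comparing with Corollary~\ref{cor:main} shows exactly how much is gained by giving up linearity.

\begin{corollary}
Fix $q$ and a shape $n\times m$, and let all $t$ blocks have this shape. Then
\[
\liminf_{t\to\infty}\frac{A_q(\bfn,\bfm,3)}{B_q(\bfn,\bfm,3)}=1,\qquad
\limsup_{t\to\infty}\frac{A_q(\bfn,\bfm,3)}{B_q(\bfn,\bfm,3)}=q.
\]
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:main}, the ratio is $(1-o(1))q^r/\delta$, with $r$ as in Theorem~\ref{thm:linear}. It therefore lies between $1$ and $q+o(1)$. Here $\delta$ is a fixed multiple of $t$. Given a large integer $k$, the least $t$ with $\delta\ge q^k$ has $r\ge k+1$, and the largest $t$ with $\delta+3\delta^{17/18}\le q^k$ has $r\le k$. In both cases $\delta=(1+o(1))q^k$.
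\end{proof}

The gain already appears far below the range of Theorem~\ref{thm:main}.

\begin{example}
Let $q=2$ and let all blocks have shape $2\times2$. The field $\F_{16}$ has a $2$-spread with five members, so Proposition~\ref{prop:compress} maps $25$ blocks to $K_{256}$. Since $256\le17^2$, Lemma~\ref{lem:switch} gives $H(17^3,256)\li K_{17^5}$. For $t=25\cdot17^3=122825$ we obtain a single-error-correcting code of size at least $|V|/17^5$. On the other hand, $\delta=9t>2^{20}$, so a linear code has size at most $|V|/2^{21}$. The ratio of the two sizes is at least $2^{21}/17^5>1.47$.
\end{example}

We conclude with an estimate that is valid for every length, at the price of a factor depending on $q$ and on the number of rows.

\begin{theorem}\label{thm:transition}
Suppose that all blocks have shape $n\times m$ and that $nt\ge2$. Then
\[
q^{-2n-2}\,\frac{|V|}{\max\{q^{2m},\delta\}}\le B_q(\bfn,\bfm,3)\le A_q(\bfn,\bfm,3)\le\frac{|V|}{\max\{q^{2m},\delta\}}.
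\]
\end{theorem}

\begin{proof}
The upper bound combines~\eqref{eq:singleton} and Lemma~\ref{lem:upper}. For the lower bound, let
\[
K=\F_{q^n},\qquad\alpha=\ceil{m/n},\qquad\beta=\max\big\{\alpha,\ 1+\ceil{(\log_qt)/n}\big\}.
\]
Let $F$ be the extension of $K$ of degree $\beta$. Choose a $K$-subspace $W$ of $F$ of dimension $\alpha$, and an $\Fq$-subspace $W_0$ of $W$ of dimension $m$. Since $t\le q^{n(\beta-1)}$, there are elements $c_1,\dots,c_t\in F$ in distinct additive cosets of $K$. Identify the $i$-th block with $K\otimes_{\Fq}W_0$ and map it linearly to $W\times F$ by
\[
u\otimes w\longmapsto\big(uw,\ (u^q+c_iu)w\big).
\]
For $u,w\ne0$ the first coordinate is nonzero, and the quotient of the two coordinates is $u^{q-1}+c_i$. The coset of this quotient determines $i$. Its value then determines $u$ up to a factor in $\Fq^*$, and the first coordinate determines $u\otimes w$. As in Proposition~\ref{prop:compress}, the sum of these maps is locally injective, so its kernel is a single-error-correcting code. The codimension of the kernel is at most
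\[
n(\alpha+\beta)\le\max\{2m+2n,\ m+3n+\log_qt\}\le\max\{2m,\log_q\delta\}+2n+2,
\]
where the last step uses $\delta\ge tq^{n+m-2}$.
\end{proof}

For fixed $q$ and $n$, Theorem~\ref{thm:transition} makes the hybrid behavior of the metric precise at distance three. While $\delta\le q^{2m}$, the Singleton bound is tight up to a constant factor, as in the rank metric. From that point on the Sphere-Packing bound is tight up to a constant factor, as in the Hamming metric. By Corollary~\ref{cor:main}, this factor tends to one as $\delta\to\infty$ in the range $\delta\ge q^{24m}$.

\end{document}
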